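# Optimal Online Selection with an Unknown Distribution and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In online selection, a learner sees values one at a time and must irrevocably choose a feasible subset of large total value. We study a learner that knows neither the value distribution nor the number of arrivals, only an upper bound $N$ on the latter. For a matroid constraint revealed online, Oveis Gharan and Vondrák left a gap between $\Omega(\log N/\log\log N)$ and $O(\log(\mathrm{rank})\log N)$ in the competitive ratio. We determine the optimal ratio exactly for every $N$. It equals the Hill–Krengel best-choice constant, which is $H_N+e-2+o(1)$, and it is attained by one static price learned from a prefix of random length. When any $k$ elements may be chosen, we show that the optimal ratio is $\Theta(L/\ln(1+\min\{k,L\}))$, where $L=\ln(eN/k)$, with leading constant $1$ as $k$ and $L$ grow. It follows that ignorance of the distribution costs a factor $\Theta(\log\log N)$ with one unit of capacity, and only a constant factor once $k\ge L^{\Omega(1)}$.

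## 1 Introduction

Secretary problems and prophet inequalities are basic models of learning while allocating. Early arrivals tell the decision maker what a good value looks like, and later arrivals are judged against that estimate. Most algorithms divide the input between these two roles using its length, which they must therefore know.

**Example 1.1.** *A provider opens a cluster to bids. Each job can run on certain machines, and a set of jobs can be admitted if its members can be matched to distinct machines. Bids are independent draws from a distribution the provider has never seen. The service may attract ten customers or a million.*

How long should this provider learn before it sells? A long wait may miss every customer, while a short one gives a price too low for a large market. The provider also does not know how many jobs will eventually fit, since the feasibility constraint is revealed along with the jobs. The best previous algorithm pays one logarithmic factor for the unknown market size and another for the unknown constraint. We show that the first factor is necessary in full, and that the unknown constraint adds nothing to the worst-case ratio.

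**Precursors to this work.** Hill and Krengel (1991) found the minimax probability of choosing the best of an unknown number $n\le N$ of candidates from their relative ranks. Oveis Gharan and Vondrák (2013) studied expected value under an unknown matroid, with adversarial order and randomly assigned values. They proved bounds of $\Omega(\log N/\log\log N)$ and $O(\log(\mathrm{rank})\log N)$, which do not match even for a single selection. To our knowledge, neither has been improved. Appendix A discusses other related work.

**Our contributions.** We close this gap exactly. No algorithm beats the Hill–Krengel constant $\Gamma_N$, even for one selection from i.i.d. values (Thm. 3.2), and a static price attains $\Gamma_N$ on every matroid (Thm. 4.4). When no bound on the horizon is given, a convergence test characterizes the achievable ratios (Thm. 3.2, Cor. 4.3). We then find the optimal dependence on the capacity $k$ (Thms. 4.5, 4.6), which static prices cannot attain (Prop. 4.7). Finally, we compare with a known distribution to isolate the cost of learning (Thm. 4.8).

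The main new tool is a telescoping inequality for monotone set functions (Lemma 4.1). It shows that one random sample size hedges against the horizon and the constraint simultaneously. A second tool is a lower bound for general $k$, in which one input sequence contains nested instances with different horizons *and* different distributions. The single-selection lower bound combines existing techniques, which we credit where they are used.

## 2 Problem & Preliminaries

**Problem formulation.** An adversary fixes a horizon $n\le N$, a matroid on $[n]$ with rank function $\mathrm{rk}$, and values $w_1\ge\dots\ge w_n\ge0$. The values are assigned to the elements by a uniformly random bijection, and the elements arrive in the order $1,\dots,n$.

The algorithm knows $N$, sees each value on arrival, and can test independence among the elements seen so far. It accepts or rejects each element immediately, and its accepted set must be independent. In the *$k$-unit problem*, the independent sets are those of size at most $k$, and $k\le N$ is known.

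An *i.i.d. instance* draws the values independently from a distribution unknown to the algorithm. Conditioning on the multiset of values reduces it to the model above.

**Competitive analysis.** An algorithm is $\Gamma$-competitive if $\mathbb E[\mathrm{OPT}]\le\Gamma\,\mathbb E[\mathrm{ALG}]$ on every instance. Here $\mathrm{ALG}$ is the accepted value and $\mathrm{OPT}$ is the largest value of an independent set. Except in §4.3, our algorithms work under random assignment. All our lower bounds hold for i.i.d. instances and randomized algorithms.

**Assumptions and additional notation.** Our algorithms ignore loops and break ties by independent uniform labels. After conditioning on the values given to non-loops, we may therefore analyze them on a loopless matroid whose elements are ranked uniformly at random.

Let $H_n=\sum_{i\le n}1/i$, and let $T_m$ be the set of the $m$ best elements. For a set function $\varphi$, write $\bar\varphi(m)=\mathbb E[\varphi(T_m)]$, its average over $m$-subsets of $[n]$. Let $R_t$ be the rank of $t$ among the first $t$ elements, and call $t$ a *record* if $R_t=1$. We use three standard facts.

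- **(F1)** With $w_{n+1}=0$, a set $S$ has value $\sum_m(w_m-w_{m+1})|S\cap T_m|$. Hence an algorithm with output $S$ is $1/c$-competitive if $\mathbb E|S\cap T_m|\ge c\,\overline{\mathrm{rk}}(m)$ for all $m$.
- **(F2)** The ranks $R_1,\dots,R_t$ are independent and uniform, and jointly independent of $Y_t=|T_m\cap[t]|$. Moreover, $t\in T_m$ exactly when $R_t\le Y_t$.
- **(F3)** If $\sum_{t\le i}a_t\ge ci$ for all $i\le n$, and $g_1\ge\dots\ge g_n\ge0$, then summation by parts gives $\sum_ta_tg_t\ge c\sum_tg_t$.

**Existing results.** For $N\ge2$, let $D_t=\sum_{s=t}^{N-1}1/s$, and let $r$ be the largest integer with $D_r\ge1$. Define
$$h=\frac{N-r}{D_r},\qquad \Gamma_N=H_r+\frac hr. \tag{1}$$
The minimax best-choice probability of Hill and Krengel (1991) is $1/\Gamma_N$. We reprove what we need of their result. For example, $\Gamma_2=2$, $\Gamma_5=75/26$ and $\Gamma_{100}\approx5.90$. Since $r\sim N/e$ and $D_r\to1$, we have $\Gamma_N=H_N+e-2+o(1)$.

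In the model that Oveis Gharan and Vondrák (2013) call AO-RA-MN, the ground set has known size $N$ but may contain loops. Our upper bounds apply to it directly, and our lower bounds apply after appending loops. They also consider the model AO-RA-MU, in which no $N$ is given. There they prove bounds of $\Omega(\log n/\log\log n)$ and $O(\varepsilon^{-1}\log(\mathrm{rank})\log^{1+\varepsilon}n)$.

## 3 The Cost of an Unknown Horizon

Maximizing expected value might be easier than finding the best element, because the algorithm sees numerical values and is rewarded for near misses. We first show that neither helps in the worst case. Proofs for this section are in Appendix B.

**Lemma 3.1.** *Suppose a one-unit algorithm is $f(n)$-competitive on all finitely supported i.i.d. instances of length $n$, for each $n\le N$. Then there are $a_1,\dots,a_N\ge0$ such that*
$$a_t+\sum_{s<t}\frac{a_s}{s}\le1\quad(t\le N),\qquad\quad \sum_{t\le n}a_t\ge\frac n{f(n)}\quad(n\le N). \tag{2}$$

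The proof uses the Ramsey reduction of Correa et al. (2019), applied to all horizons together. The number $a_t$ represents the probability of accepting element $t$ given that it is a record.

**Theorem 3.2.** *No algorithm has competitive ratio below $\Gamma_N$, even for one unit and i.i.d. values. If an algorithm is $f(n)$-competitive on these instances for every $n\ge1$, then*
$$\sum_{n\ge1}\frac1{(n+1)f(n)}\le1.$$

## 4 Optimal Online Algorithms

In §4.1 we match Theorem 3.2 for all matroids. We then examine the benefit of capacity in §4.2 and of distributional knowledge in §4.3. Full proofs are in Appendix C.

### 4.1 An optimal static price

Let $p$ be a distribution on $\{0,1,2,\dots\}\cup\{\infty\}$. The *sampled price* algorithm $\mathsf{SP}[p]$ works as follows.

1. Draw $s\sim p$ and reject the first $s$ non-loop elements.
2. Set the price to the best of them, or to $-\infty$ if $s=0$.
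3. Accept each later element that beats the price and keeps the accepted set independent.

Let $A$ be the set of elements that beat the price, with $A=\emptyset$ if $s\ge n$. For a set function $\varphi$ with $\varphi(\emptyset)=0$, define
$$W(x)=\sum_{s=1}^xs\,p_s,\qquad \Lambda_m(\varphi)=\mathbb E\big[\varphi(A)\min\{1,m/|A|\}\big].$$
We use the convention $\binom ai=0$ for $a<i$.

**Lemma 4.1.** *The output $S$ of $\mathsf{SP}[p]$ satisfies $\mathbb E|S\cap T_m|=\Lambda_m(\mathrm{rk})$. Suppose further that $p_0\ge c$ and $W(x)\ge c\min\{x,b\}$ for $0\le x<n$, where $b$ is a positive integer. Then every nondecreasing $\varphi$ with $\varphi(\emptyset)=0$ satisfies*
$$\Lambda_m(\varphi)\ \ge\ c\,\bar\varphi(m)-c\sum_{j=m}^{n-1}\frac{\max_{|B|=j}\varphi(B)}{j+1}\cdot\frac{\binom{n-b}{j+1}}{\binom n{j+1}}. \tag{3}$$

*Proof sketch.* Suppose $p_s$ is proportional to $1/s$ for $1\le s<n$. Given $|A|=j$ with $0<j<n$, the set $A$ is then distributed as a uniform $(j+1)$-set with its earliest element removed. By monotonicity, its expected $\varphi$-value is at least $(j+1)\bar\varphi(j)-j\bar\varphi(j+1)$. These bounds telescope over $j\ge m$, and the case $s=0$ supplies the boundary term. ∎

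**Baseline algorithm.** For $b=n$, the sum in (3) vanishes. This already removes the dependence on the rank.

**Theorem 4.2.** *Let $c=1/(1+H_{N-1})$, $p_0=c$, and $p_s=c/s$ for $1\le s<N$. Then $\mathsf{SP}[p]$ is $(1+H_{N-1})$-competitive on every matroid.*

**Corollary 4.3.** *Let $f>0$ be such that $f(n)$ and $(n-1)/f(n)$ are nondecreasing, and suppose*
$$\sum_{n\ge1}\frac1{nf(n)}\le1.$$
*Then a single algorithm $\mathsf{SP}[p]$ is $f(n)$-competitive on every $n$-element matroid, for all $n$.*

This condition differs from the necessary one in Theorem 3.2 only by having $n$ in place of $n+1$. In particular, with no bound on the horizon, $O(\log n\,(\log\log n)^{1+\varepsilon})$ is achievable for every fixed $\varepsilon>0$, and $O(\log n\log\log n)$ is not.

**Truncated sampled price.** To reach the lower bound exactly, we never sample beyond the cutoff $r$ in (1). Set
$$c=\frac1{\Gamma_N},\qquad p_0=c,\qquad p_s=\frac cs\ \ (1\le s<r),\qquad p_r=\frac{c(h-r+1)}r. \tag{4}$$
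Since $h$ is the harmonic mean of $r,\dots,N-1$, we have $h\ge r$. The masses are therefore positive, and they sum to $c(H_r+h/r)=1$.

**Theorem 4.4.** *With $p$ as in (4), $\mathsf{SP}[p]$ is $\Gamma_N$-competitive on every matroid. Hence the optimal competitive ratio is exactly $\Gamma_N$ for every $N\ge2$.*

*Proof sketch.* The first accepted element lies in $T_m$ with probability at least $cH_m$, which settles $m=1$. For $m\ge2$, Lemma 4.1 shows that the other accepted elements contribute at least $c(\overline{\mathrm{rk}}(m)-3/2)$. The two contributions suffice because $H_m\ge3/2$. ∎

### 4.2 Capacity helps

The hardest matroid has rank one, so a large known capacity may allow a better ratio. Let $\Gamma(k,N)$ be the optimal ratio for the $k$-unit problem, and let $L=\ln(eN/k)\ge1$.

**Lower bound.** There are two obstacles. The first comes from learning and dominates for small $k$. The second remains when the distribution is known.

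**Theorem 4.5.** *If a $k$-unit algorithm is $\Gamma$-competitive on i.i.d. instances, then*
$$\Gamma\ge\Big(1-\frac5\lambda\Big)\Big\lfloor\frac{\ln N}{\ln(\lambda k)}\Big\rfloor\qquad\text{for all }\lambda>5, \tag{5}$$
$$\Gamma\ge\Big(1-\frac1{2\sqrt k}\Big)\frac{\lambda-1}{\lambda+1}\cdot\frac{L-1}{\ln\lceil\lambda^2L\rceil}\qquad\text{for all }\lambda\ge2. \tag{6}$$
*Bound (6) holds even if the algorithm is told the distribution.*

*Proof sketch.* For (5), draw values from widely separated levels. Until a value above level $\ell$ appears, the input looks like an instance whose distribution ends at level $\ell$. The algorithm must therefore spend about $k/\Gamma$ units on that level, and these demands add up over the levels. For (6), a fixed distribution suffices, because early arrivals from higher levels contribute too little value. ∎

**Dynamic price.** Fix $\varepsilon\in(0,1)$. Let $y>1$ be the unique solution of $(1-\varepsilon)y=L+\ln y$, and put $x=k/y$. The algorithm $\mathsf{DP}[\varepsilon]$ draws independent uniform variables $\xi_t\in[0,1]$. It accepts element $t$ if capacity remains and $R_t-\xi_t\le x$. Equivalently, it compares the smoothed conformal $p$-value $(R_t-\xi_t)/t$ (Vovk et al., 2005) with $x/t$.

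**Theorem 4.6.** *Uniformly over $1\le k\le N$,*
$$\Gamma(k,N)=\Theta\!\left(\frac L{\ln(1+\min\{k,L\})}\right),$$
*and $\mathsf{DP}[1/2]$ attains this order. As $\min\{k,L\}\to\infty$,*
$$\Gamma(k,N)=(1+o(1))\frac L{\ln\min\{k,L\}},$$
*and $\mathsf{DP}[k^{-1/3}]$ attains this ratio. Both statements also hold when only i.i.d. instances are allowed.*

The improvement over $\Theta(L)$ requires a changing price. Call an algorithm *static* if it rejects everything up to a stopping time, then posts one price and accepts all later elements above it while capacity remains. The price may depend on the values observed so far.

**Proposition 4.7.** *Every static $k$-unit algorithm has competitive ratio $\Omega(L)$, even when it knows the distribution.*

### 4.3 Knowing the distribution helps

**Theorem 4.8.** *For i.i.d. values from a known distribution, the optimal $k$-unit ratio is $\Theta(L/\ln(1+L))$, uniformly over $1\le k\le N$.*

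By Theorems 4.6 and 4.8, having to learn the distribution multiplies the optimal ratio by
$$\Theta\!\left(\max\Big\{1,\frac{\ln(1+L)}{\ln(1+k)}\Big\}\right).$$
For one unit, this factor is $\Theta(\log\log N)$. With a known horizon it is only a constant (Correa et al., 2019).

## 5 Conclusion

When the distribution and the horizon are both unknown, one sampled price is exactly minimax optimal over all matroids. Known capacity reduces the ratio by a factor logarithmic in $\min\{k,L\}$, provided prices may change. We have not determined the leading constant for fixed $k\ge2$. It also remains to find the optimal ratio for an unknown matroid when the distribution is known.

## References

- R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala, and K. Wang. Predict and match: Prophet inequalities with uncertain supply. *SIGMETRICS*, 2020.
- M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.
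- S. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. *SIGMETRICS*, 2023. arXiv:2206.13606.
- N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.
- J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. *EC*, 2019.
- M. Hajiaghayi, R. Kleinberg, and T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.
- T. P. Hill and U. Krengel. Minimax-optimal stop rules and distributions in secretary problems. *Annals of Probability*, 1991.
- R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. *SODA*, 2005.
- S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.
- S. Oveis Gharan and J. Vondrák. On variants of the matroid secretary problem. *Algorithmica*, 2013. arXiv:1104.4081.
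- R. Santiago, I. Sergeev, and R. Zenklusen. Constant-competitiveness for random assignment matroid secretary without knowing the matroid. *IPCO*, 2023.
- J. Soto. Matroid secretary problem in the random-assignment model. *SIAM Journal on Computing*, 2013.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## Appendix A. Related Work

Babaioff et al. (2007) proposed the random assignment model, and they used a sampled threshold followed by greedy selection for the matroid secretary problem. For a known matroid, random assignment admits a constant ratio in random order (Soto, 2013) and in adversarial order (Oveis Gharan and Vondrák, 2013). Santiago et al. (2023) obtain a constant for an unknown matroid in random order with known horizon.

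On a rank-one matroid, Theorem 4.2 recovers the best-choice guarantee $1/(1+H_{N-1})$ of Oveis Gharan and Vondrák, and (4) implements the Hill–Krengel rule. Our contribution is that continuing greedily at the same price preserves these guarantees on every matroid. The baseline distribution is a rank-based counterpart of the log-uniform random threshold of Zhou et al. (2008) for online knapsack. The first constraints in (2) are those of the secretary linear program of Buchbinder et al. (2014). Ramsey reductions from values to ranks go back to Moran et al. (1985).

With a known horizon, the $k$-unit ratio is $1+O(1/\sqrt k)$ (Kleinberg, 2005). Hajiaghayi et al. (2007) and Alijani et al. (2020) show that horizon uncertainty can rule out constant ratios even for known distributions, and (6) is a bound of this type. Balseiro et al. (2023) study general resource allocation with horizon in $[\tau_1,\tau_2]$ and budget proportional to $\tau_1\to\infty$. They bound the ratio between orders $\ln(\tau_2/\tau_1)/\ln\ln(\tau_2/\tau_1)$ and $\ln(\tau_2/\tau_1)$. The dependence on $k$ in (5) does not arise in that large-budget limit.

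## Appendix B. Proofs for Section 3

**Proof of Lemma 3.1.** Let $q(x_1,\dots,x_t)$ be the probability that the algorithm accepts element $t$ when the first $t$ values are $x_1,\dots,x_t$. At most one element is accepted, so $\sum_{s\le t}q(x_1,\dots,x_s)\le1$.

Fix $\varepsilon>0$. Color each $t$-subset of $\mathbb N$ by the values of $\lfloor q/\varepsilon\rfloor$ on its $t!$ orderings. Applying the infinite Ramsey theorem successively for $t=1,\dots,N$ gives an infinite set $V$ with the following property. On tuples of distinct elements of $V$ with the same length and relative order, $q$ varies by at most $\varepsilon$.

For each relative order of length $t$, take the infimum of $q$ over such tuples. Let $a_t$ be the average of these infima over the $(t-1)!$ orders whose last entry is largest.

Present $t$ distinct values from $V$, with the largest last and the others in uniformly random order. Element $t$ is accepted with probability at least $a_t$. Each $s<t$ is a record with probability $1/s$, so it is accepted with probability at least $a_s/s$. This proves the first family in (2).

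For the second family, let $v_1<\dots<v_K<v$ belong to $V$. Let each value equal $v$ with probability $\delta$, and otherwise be uniform on $\{v_1,\dots,v_K\}$. Condition on value $t$ being $v$. Except with probability $N\delta+N^2/K$, the earlier values are distinct and smaller than $v$, and in that case their relative order is uniform. For horizon $n$, therefore,
$$\mathbb E[\mathrm{ALG}]\le v_K+v\delta\sum_{t\le n}\Big(a_t+\varepsilon+N\delta+\frac{N^2}K\Big),\qquad \mathbb E[\mathrm{OPT}]\ge v\big(1-(1-\delta)^n\big).$$
Divide by $v\delta$, and let $v\to\infty$, then $K\to\infty$, then $\delta\to0$. This gives $\sum_{t\le n}(a_t+\varepsilon)\ge n/f(n)$. Any limit point of the vectors $a\in[0,1]^N$ as $\varepsilon\to0$ satisfies (2). ∎

**Proof of Theorem 3.2.** Take $a$ from Lemma 3.1 with $f\equiv1/c$, and put $b_t=\sum_{s\le t}a_s/s$. We claim that
$$\sum_{i>t}a_i\le(1-b_t)\,tD_t\qquad(r\le t\le N).$$
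For $t=N$ both sides are zero. Suppose the claim holds for some $t>r$. Since $D_t<1$ and $a_t\le1-b_{t-1}$,
$$\begin{aligned}\sum_{i\ge t}a_i&\le a_t(1-D_t)+(1-b_{t-1})\,tD_t\\&\le(1-b_{t-1})\big(1+(t-1)D_t\big)=(1-b_{t-1})(t-1)D_{t-1}.\end{aligned}$$
This proves the claim. Using it at $t=r$ gives
$$cN\le\sum_{t\le N}a_t\le rD_r-\sum_{t\le r}a_t\Big(\frac{rD_r}t-1\Big).$$
The coefficients in parentheses are decreasing, and they are nonnegative because $D_r\ge1$. By (F3), $cN\le rD_r-c(rD_rH_r-r)$. This rearranges to $1/c\ge\Gamma_N$.

For the second statement, apply Lemma 3.1 with any $N$. Summation by parts gives
$$1\ge\sum_{t\le N}\frac{a_t}t\ge\sum_{n<N}\frac{\sum_{t\le n}a_t}{n(n+1)}\ge\sum_{n<N}\frac1{(n+1)f(n)}.$$
Let $N\to\infty$. ∎

## Appendix C. Proofs for Section 4

**Proof of Lemma 4.1.** Fix $B\subset[n]$ with $|B|=j$ and $1\le j<n$. For a given $s\ge1$, we have $A=B$ exactly when $s<\min B$, $T_j=B$, and the $(j+1)$-st best element lies in $[s]$. Hence
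$$\Pr[A=B]=\sum_{1\le s<\min B}\frac{p_s}{\binom nj}\cdot\frac s{n-j}=\frac{W(\min B-1)}{(j+1)\binom n{j+1}}. \tag{7}$$
Also, $A=[n]$ exactly when $s=0$.

Given $A=B\ne\emptyset$, the ranking within $B$ is uniform, so each element of $B$ lies in $T_m$ with probability $\min\{1,m/|B|\}$. The output is the greedy basis of $B$ in arrival order. It depends only on $B$ and has size $\mathrm{rk}(B)$. Thus $\mathbb E|S\cap T_m|=\Lambda_m(\mathrm{rk})$.

To prove (3), define
$$G_j=\binom n{j+1}^{-1}\sum_{|B|=j}(\min B-1)\,\varphi(B).$$
Each $j$-set $B$ equals $C\setminus\{\min C\}$ for exactly $\min B-1$ sets $C$ of size $j+1$. So $G_j$ is the average of $\varphi(C\setminus\{\min C\})$ over all $(j+1)$-sets $C$. By monotonicity,
$$\varphi(C\setminus\{\min C\})\ge\sum_{e\in C}\varphi(C\setminus\{e\})-j\,\varphi(C).$$
Averaging over $C$ gives $G_j\ge(j+1)\bar\varphi(j)-j\bar\varphi(j+1)$. Therefore
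$$\frac mn\bar\varphi(n)+\sum_{j=m}^{n-1}\frac{m\,G_j}{j(j+1)}\ \ge\ \frac mn\bar\varphi(n)+m\sum_{j=m}^{n-1}\Big(\frac{\bar\varphi(j)}j-\frac{\bar\varphi(j+1)}{j+1}\Big)=\bar\varphi(m). \tag{8}$$

Now expand $\Lambda_m(\varphi)$ using (7), and discard the nonnegative terms with $j<m$. Substitute $p_0\ge c$ and $W(x)\ge cx-c(x-b)^+$. The result is at least $c$ times the left side of (8), minus
$$c\sum_{j=m}^{n-1}\frac{m}{j(j+1)\binom n{j+1}}\sum_{|B|=j}(\min B-1-b)^+\varphi(B).$$
The sum $\sum_{|B|=j}(\min B-1-b)^+$ counts the $(j+1)$-subsets of $\{b+1,\dots,n\}$, so it equals $\binom{n-b}{j+1}$. Bounding $m/j$ by $1$ and $\varphi(B)$ by its maximum gives (3). ∎

**Proof of Theorem 4.2.** Here $W(x)=cx$ for $x<N$. Apply Lemma 4.1 with $b=n$ and $\varphi=\mathrm{rk}$, and then (F1). ∎

**Proof of Corollary 4.3.** Set $p_0=1/f(1)$, and choose $p_s$ for $s\ge1$ so that $W(x)=x/f(x+1)$. These masses are nonnegative because $W$ is nondecreasing. Using $1/s=\sum_{i\ge s}1/(i(i+1))$, their total is
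$$\frac1{f(1)}+\sum_{i\ge1}\frac{W(i)}{i(i+1)}=\sum_{n\ge1}\frac1{nf(n)}\le1.$$
Put the remaining mass at $\infty$.

On an instance with $n$ non-loops, $p_0\ge1/f(n)$ and $W(x)\ge x/f(n)$ for $x<n$. Lemma 4.1 with $b=n$ and (F1) give ratio $f(n)$. Since $f$ is nondecreasing, the bound remains valid when $n$ also counts loops. ∎

**Proof of Theorem 4.4.** Because there are no loops, $\mathrm{rk}=\chi+\varphi$, where $\chi(B)=\mathbf 1[B\ne\emptyset]$ and $\varphi=(\mathrm{rk}-1)^+$. We bound the two contributions to $\Lambda_m(\mathrm{rk})$ separately.

*The first accepted element.* This element is $\min A$, so $\Lambda_m(\chi)$ is the probability that it exists and lies in $T_m$. Element $1$ is accepted first with probability $p_0$. An element $t\ge2$ is accepted first exactly when $1\le s<t$, the best of $[t-1]$ lies in $[s]$, and $t$ is a record. So $t$ is accepted first with probability $a_t/t$, where $a_1=p_0$ and $a_t=W(t-1)/(t-1)$ for $t\ge2$.

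A record $t$ belongs to $T_m$ exactly when $Y_t\ge1$. By (F2),
$$\Lambda_m(\chi)=\sum_{t\le n}a_tg_t,\qquad g_t=\frac{\Pr[Y_t\ge1]}t.$$
The sequence $g_t$ is nonincreasing, being the running average of the nonincreasing sequence $\Pr[\min T_m=i]=\binom{n-i}{m-1}/\binom nm$. Its sum is the expected number of records in $T_m$. An element of $T_m$ is a record exactly when it beats all earlier elements of $T_m$, so this sum is $H_m$.

Under (4), $W(x)=cx$ for $x<r$ and $W(x)=ch$ for $x\ge r$. Thus $a_t=c$ for $t\le r$. For $r<t\le N$, the numbers $a_t=ch/(t-1)$ decrease and have average $chD_r/(N-r)=c$. Every prefix of $(a_1,\dots,a_N)$ therefore has average at least $c$, and (F3) gives
$$\Lambda_m(\chi)\ge cH_m. \tag{9}$$
This suffices for $m=1$, since $\overline{\mathrm{rk}}(1)=1$.

*The remaining elements.* Let $m\ge2$. First note that $r\ge(N-1)/3$. Otherwise $N-1\ge3r+1$, and convexity of $1/s$ would give $D_{r+1}\ge\sum_{s=r+1}^{3r+1}1/s\ge1$, contrary to the choice of $r$.

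For $3\le i\le n$ we claim that
$$\frac{\binom{n-r}i}{\binom ni}\le\Big(\frac23\Big)^i. \tag{10}$$
The left side is zero unless $n-r\ge i$, in which case it equals $\prod_{l=0}^{i-1}(1-\frac r{n-l})$. The function $z\mapsto\ln(1-r/z)$ is increasing and concave for $z>r$. Hence the first three factors have product at most $(1-\frac r{n-1})^3$, and each later factor is at most $1-\frac r{n-1}$. Since $r/(n-1)\ge1/3$, (10) follows.

As $h\ge r$, Lemma 4.1 applies with $b=r$. Using $\varphi(B)\le|B|-1$ and (10) with $i=j+1\ge3$, the sum in (3) is at most
$$\sum_{i\ge3}\Big(1-\frac2i\Big)\Big(\frac23\Big)^i=\frac83-2\ln3<\frac12.$$
Since $\bar\varphi(m)=\overline{\mathrm{rk}}(m)-1$, we obtain $\Lambda_m(\varphi)\ge c(\overline{\mathrm{rk}}(m)-3/2)$. Adding (9) and using $H_m\ge3/2$ gives $\Lambda_m(\mathrm{rk})\ge c\,\overline{\mathrm{rk}}(m)$.

The competitive ratio follows from (F1), and its optimality from Theorem 3.2. ∎

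**Proof of Theorem 4.5.**

*Bound (5).* Let $q=1/(\lambda k)$ and $J=\lfloor\ln N/\ln(\lambda k)\rfloor$. Give each of $N$ elements an independent level in $\{0,\dots,J\}$, with $\Pr[\text{level}\ge\ell]=q^\ell$. An element of level $\ell$ has value $\beta^\ell$, where $\beta>1$. Run the algorithm on this sequence.

Fix $\ell<J$. Let $n_\ell\le N$ be the length of the longest prefix containing no level above $\ell$. Let $Z_\ell$ count the elements of level $\ell$ in this prefix, and let $\alpha_\ell$ count those among them that are accepted.

Given $n_\ell=n$, the first $n$ values are i.i.d. from the distribution conditioned on level at most $\ell$. The algorithm knows neither the distribution nor the horizon, so its guarantee applies to this prefix. Accepted elements of lower levels are worth at most $k\beta^{\ell-1}$ in total. Averaging over $n_\ell$ and dividing by $\beta^\ell$ gives
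$$\mathbb E[\alpha_\ell]+\frac k\beta\ge\frac k\Gamma\Pr[Z_\ell\ge k].$$
Now sum over $\ell<J$, use $\sum_\ell\alpha_\ell\le k$, and let $\beta\to\infty$. We obtain $\Gamma\ge\sum_{\ell<J}\Pr[Z_\ell\ge k]$.

The number of elements of level at least $\ell$ is binomial with mean $\mu=Nq^\ell\ge\lambda k$. By Chebyshev's inequality, it is below $k$ with probability at most $\mu/(\mu-k)^2\le4/\lambda$. Given that it is at least $k$, the first $k$ such elements all have level exactly $\ell$ with probability $(1-q)^k\ge1-1/\lambda$. In that event $Z_\ell\ge k$. Thus $\Pr[Z_\ell\ge k]\ge1-5/\lambda$, which proves (5).

*Bound (6).* A binomial variable $Z$ with mean $k$ satisfies
$$\mathbb E\min\{Z,k\}=k-\tfrac12\mathbb E|Z-k|\ge k-\tfrac12\sqrt k. \tag{11}$$
Let $Q=\lceil\lambda^2L\rceil$ and $J=1+\lfloor(L-1)/\ln Q\rfloor$, so that $(L-1)/\ln Q\le J\le L$. Use levels $0,\dots,J-1$, with $\Pr[\text{level}\ge\ell]=Q^{-\ell}$ and values $\lambda^\ell$. Consider the horizons $n_\ell=kQ^\ell\le N$. By (11),
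$$\lambda^{-\ell}\,\mathbb E[\mathrm{OPT}(n_\ell)]\ge k-\tfrac12\sqrt k.$$

Let $\alpha_i$ now be the expected number of level-$i$ elements accepted in a run of length $N$, so $\sum_i\alpha_i\le k$. Crediting the algorithm with every element above level $\ell$ among the first $n_\ell$ gives
$$\lambda^{-\ell}\,\mathbb E[\mathrm{ALG}(n_\ell)]\le\sum_{i\le\ell}\lambda^{i-\ell}\alpha_i+k\sum_{d\ge1}\Big(\frac\lambda Q\Big)^d\le\sum_{i\le\ell}\lambda^{i-\ell}\alpha_i+\frac k{\lambda L-1}.$$
Summing over $\ell<J$ yields
$$\frac J\Gamma\Big(k-\tfrac12\sqrt k\Big)\le\frac{k\lambda}{\lambda-1}+\frac{kL}{\lambda L-1}\le k\,\frac{\lambda+1}{\lambda-1},$$
which proves (6). Only one distribution was used, so it may be revealed to the algorithm. ∎

**Proof of Theorem 4.6.**

*Upper bounds.* Say that $t$ *passes* if $R_t-\xi_t\le x$. By (F2), these events are independent and have probabilities $\min\{1,x/t\}$. The expected number of passes is at most
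$$\int_0^N\min\{1,x/z\}\,dz=x\Big(1+\ln\frac Nx\Big)=\frac ky(L+\ln y)=(1-\varepsilon)k. \tag{12}$$
By the inequalities of Markov and Chebyshev, the probability that at least $k$ elements pass before any given $t$ is at most $\delta=\min\{1-\varepsilon,\,1/(\varepsilon^2k)\}$.

Whether $t$ passes and lies in $T_m$ depends only on $(R_t,\xi_t,Y_t)$, which is independent of the earlier passes. Also, the $i$-th arriving element of $T_m$ has relative rank uniform on $[i]$. Therefore
$$\mathbb E|S\cap T_m|\ge(1-\delta)\,\sigma(m),\qquad\text{where }\sigma(m)=\sum_{i\le m}\min\{1,x/i\}.$$
The summands are nonnegative and nonincreasing, so $\sigma(m)\ge\min\{m,k\}\,\sigma(k)/k$. Moreover,
$$\sigma(k)\ge\int_{\max\{1,x\}}^{k+1}\frac xz\,dz\ge x\ln\min\{k+1,y\}.$$
By (F1), the competitive ratio is at most
$$\frac y{(1-\delta)\ln\min\{k+1,y\}}.$$

For $\varepsilon=1/2$, the bounds $0\le\ln y\le y/e$ give $2L\le y\le8L$. The ratio is then at most $16L/\ln(1+\min\{k,L\})$. For $\varepsilon=k^{-1/3}$ and $\min\{k,L\}\to\infty$, we have $\delta\to0$ and $y=(1+o(1))L$, which gives the asymptotic upper bound.

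*Lower bounds.* Recall that $\Gamma\ge1$ and $\ln N\ge L-1$. Taking $\lambda=10$ in (5) gives $L/\ln(10k)\le4\Gamma$. Taking $\lambda=2$ in (6) gives $L/\ln\lceil4L\rceil\le7\Gamma$. Together these prove the uniform lower bound.

For the asymptotic bound, set $\lambda=\ln\min\{k,L\}$. If $k\le L$, then $L/\ln k\to\infty$, and (5) gives $\Gamma\ge(1-o(1))L/\ln k$. If $k>L$, then (6) gives $\Gamma\ge(1-o(1))L/\ln L$. ∎

**Proof of Proposition 4.7.** Let $\Pr[X>v]=v^{-2}$ for $v\ge1$, and let $\pi$ be the price posted in a run of length $N$. We may assume $\pi\ge1$, and runs that post no price contribute zero. A later value above $\pi$ has conditional mean $2\pi$, so
$$\mathbb E[\mathrm{ALG}(n)]\le2\,\mathbb E\min\{k\pi,\,n/\pi\}.$$
For $n=k4^j\le N$ with $j\ge0$, (11) gives $\mathbb E[\mathrm{OPT}(n)]\ge2^jk/2$. Hence
$$\frac1\Gamma\le4\,\mathbb E\min\{\pi2^{-j},\,2^j/\pi\}.$$
For any $\pi$, these minima sum over $j$ to at most $4$. Thus $\Gamma\ge(1+\lfloor\log_4(N/k)\rfloor)/16=\Omega(L)$. ∎

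**Proof of Theorem 4.8.** The lower bound follows from (6) with $\lambda=2$, together with $\Gamma\ge1$.

For the upper bound, take $x$ and $y$ as in $\mathsf{DP}[1/2]$. Let $U_t$ be the upper quantile of value $t$, randomized at atoms so that it is uniform on $[0,1]$. Accept $t$ if capacity remains and
$$U_t\le\theta_t:=\int_{t-1}^t\min\{1,x/z\}\,dz.$$
By (12) and Markov's inequality, capacity remains with probability at least $1/2$. This event is independent of $U_t$.

Fix $v\ge0$ and let $u=\Pr[X>v]$. The expected number of accepted values above $v$ is at least
$$\frac12\sum_{t\le n}\min\{u,\theta_t\}\ge\frac12\int_0^n\min\{u,x/z\}\,dz=\frac12\int_0^{nu}\min\{1,x/z\}\,dz.$$
The last integral is concave and nondecreasing in $nu$. It vanishes at $nu=0$ and equals $x(1+\ln y)$ at $nu=k$. It is therefore at least $\min\{k,nu\}(1+\ln y)/y$.

The optimal set contains at most $\min\{k,nu\}$ values above $v$ in expectation. Integrating over $v$ shows that the competitive ratio is at most $2y/(1+\ln y)\le16L/\ln(1+L)$. ∎
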